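# On the Uncomputability of Controllability Bounds for Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus dynamics on undirected networks with positive definite $d\times d$ edge weights. We consider lower bounds on the dimension of the controllable subspace that hold for every $d$ and have the form $d\cdot f$, where $f$ depends only on the graph and the leader set. We prove that the best such bound is uncomputable and that every computable one misses it by a polynomial factor. Specifically, for each computable bound $f$ there are $\delta>0$ and infinitely many connected graphs with leaders on which the dimension is at least $d\,n^{\delta}f$, for every $d$ and all weights. Here $n$ is the number of agents. These graphs have bounded degree and a growing number of leaders, and both $\delta$ and the degree bound depend on $f$. It follows that matrix weights can make the controllable fraction of the state space smaller, by an unbounded factor, than any scalar weights can. The proof builds on the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

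## I. Introduction

A central aim of the theory of multi-agent systems is to read controllability off the interaction graph [1]. Since edge weights are seldom known exactly, one asks how many dimensions of the state space are controllable whatever the weights may be. For scalar weights, lower bounds on this number have been obtained from distance partitions [2], sequences of distance vectors [3], zero forcing [4], and combinations of these [5].

Matrix weights describe couplings between the components of vector-valued states [6]. Pan, Shao, Mesbahi, Xi and Li [7] brought the graph-theoretic approach to this setting. For a tree with one leader and positive definite $d\times d$ weights, they showed that the controllable subspace has dimension at least $d$ times the number of cells in the distance partition. They also derived upper bounds from almost equitable partitions. Later work treats generic weights [8] and signed weights [9], and gives partition bounds on the least dimension over all admissible weights [10].

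The lower bound of [7] is $d$ times a quantity determined by the graph and its leader. This raises the question of finding the best bound of that form for an arbitrary graph and leader set.

We show that no algorithm, however slow, can find it or even come close. Suppose that a computable function $f$ of the graph and leader set satisfies $\dim\langle L|B\rangle\ge d f$ for every $d$ and all positive definite weights. Then there are $\delta>0$ and infinitely many connected graphs with leaders, of bounded degree, on which in fact
$$\dim\langle L|B\rangle\ \ge\ d\,n^{\delta}f$$
for every $d$ and all positive definite weights (Theorem 9). The exponent and the degree bound depend on $f$, and the number of leaders is unrestricted. Uniformity in $d$ is essential, since the worst case for any fixed $d$ is computable. To our knowledge, this obstruction to graph-theoretic controllability bounds is new.

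The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [11], in the form given in [12]. That theorem was recently applied to Gaussian network capacity [13]. Encoding matrix equations by linear dependencies goes back to von Staudt, and Kühne and Yashfe [14] used it to prove undecidability in the presence of small-rank errors. Our product construction is inspired by the multiplicativity of the fractional Haemers bound [15].

Two difficulties are particular to networks. First, the graph alone must enforce the equations, since no weight can be prescribed. Second, small controllable subspaces must be realized by actual Laplacians, whose diagonal blocks are not free. The symmetry of the weights is what connects the problem to the orthogonal projections of [11].

Notation and the cited theorem are collected in §II, and the problem is formulated in §III. The networks are constructed in §IV. Their controllable subspaces are bounded from below in §V and from above in §VI. The main theorem is proved in §VII, an example is given in §VIII, and §IX concludes.

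## II. Preliminaries

Matrices are real unless stated otherwise, and positive definite matrices are symmetric. A *scalar matrix* is a multiple of the identity.

To *eliminate* a set of nodes from a symmetric block matrix is to take the Schur complement of the corresponding invertible principal submatrix. Elimination may be done in steps and preserves positive definiteness. Kernel vectors of the resulting matrix extend to kernel vectors of the original one.

We often consider a sequence of objects together with a sequence of positive integers $r$, and we suppress the index. We write:

- $M\approx M'$ if $\operatorname{rank}(M-M')=o(r)$;
- $M\approx M'$ *on* $V$ if the restriction of $M-M'$ to the subspace $V$ has rank $o(r)$;
- $V\approx V'$, for $r$-dimensional subspaces, if $\dim(V\cap V')=r-o(r)$.

These are equivalence relations. The first is preserved by sums, products and inverses. The second is preserved by sums, by left multiplication, and by replacing $V$ with any $V'\approx V$.

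A *game* consists of finite sets of questions and answers, a probability distribution $\nu$ on pairs of questions, and a set of losing quadruples $(x,y,a,b)$ with $\nu(x,y)>0$. A *strategy* consists of orthogonal projections $Q^x_a$ on a finite-dimensional complex Hilbert space with $\sum_aQ^x_a=I$ for each question $x$. Its *value* is
$$1-\sum_{(x,y,a,b)\text{ losing}}\nu(x,y)\,\tau(Q^x_aQ^y_b),$$
where $\tau$ is the normalized trace.

**Theorem 1** ([11]; [12, Theorem 1.1]). *There is an algorithm that assigns a game to each Turing machine $\mathcal M$, with the following properties. If $\mathcal M$ halts, some strategy has value $1$. If $\mathcal M$ does not halt, every strategy has value at most $1/2$.*

## III. Problem Formulation

A *leader–follower graph* $(\mathcal G,S)$ is a connected simple undirected graph on $n$ nodes with a nonempty set $S$ of leaders. Each edge $ij$ receives a positive definite weight $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$. The Laplacian $L$ has block $-A_{ij}$ on each edge, zero off-diagonal blocks elsewhere, and diagonal blocks equal to the weighted degrees $\sum_jA_{ij}$. The dynamics are
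$$\dot x=-Lx+Bu,$$
where $B$ consists of the block columns of $I_{dn}$ indexed by $S$. The controllable subspace $\langle L|B\rangle$ is the smallest $L$-invariant subspace containing $\operatorname{img}B$. It is orthogonal to every eigenvector of $L$ that vanishes on $S$.

**Definition 2.** Let $\gamma_d(\mathcal G,S)$ be the minimum of $\dim\langle L|B\rangle$ over all positive definite $d\times d$ weights, and let
$$\gamma(\mathcal G,S)=\inf_{d\ge1}\frac{\gamma_d(\mathcal G,S)}{d}.$$
A *graph-theoretic lower bound* is a function $f$ from leader–follower graphs to the nonnegative rationals such that $f\le\gamma$. Equivalently, $\dim\langle L|B\rangle\ge d\,f(\mathcal G,S)$ for every $d$ and all positive definite weights.

The number $\gamma_1$ is the dimension of the strong structurally controllable subspace, as in [5], for symmetric weights. Direct sums of weights show that $\gamma_d$ is subadditive in $d$, so $\gamma=\lim\gamma_d/d$. Each $\gamma_d$ is computable from $(\mathcal G,S,d)$, because "$\gamma_d\le k$" is a sentence in the first-order theory of the reals, which is decidable by Tarski's theorem.

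## IV. Construction of the Networks

We first turn a game into equations between positive definite matrices. We then build a graph that transmits a slightly larger space of signals when these equations cannot be satisfied. A product construction magnifies the difference, and long paths convert it into controllable dimensions.

### A. Series–parallel systems

**Definition 3.** A *series–parallel system* $\Sigma$ has unknowns $Z_1,\dots,Z_m$ and finitely many equations of the forms
$$Z_k=Z_i+Z_j\qquad\text{or}\qquad Z_k^{-1}=Z_i^{-1}+Z_j^{-1},$$
where $i=j$ is allowed. A *solution* consists of positive definite matrices of a common size. It is *balanced* if $\sum_iZ_i$ and $\sum_iZ_i^{1/2}$ are scalar matrices. The system is *almost solvable* if some sequence of tuples of positive definite $r\times r$ matrices satisfies all equations with $\approx$ in place of equality.

**Lemma 4.** *From a Turing machine $\mathcal M$ one can compute a series–parallel system $\Sigma_{\mathcal M}$ that has a balanced solution if $\mathcal M$ halts and is not almost solvable otherwise.*

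*Proof.* Take the game of Theorem 1. Consider the equations $\sum_aQ^x_a=I$ and, for each losing quadruple, the equation $Q^x_a+Q^y_b+Q'=I$ with a new unknown $Q'$. All of them have the form
$$P_1+\dots+P_j=I.\tag{1}$$
A strategy of value $1$ has $Q^x_aQ^y_b=0$ on losing quadruples, so it solves (1) in orthogonal projections. Regarding the complex space as a real one makes these projections real.

Conversely, suppose that symmetric $r\times r$ matrices satisfy (1) up to $\approx$, and that $P^2\approx P$ for each of them. We show that $\mathcal M$ halts. Replace each $P$ by the orthogonal projection onto $\ker(P-I)$, which is a change of rank $o(r)$. The left side $H$ of (1) now has bounded norm and satisfies $H\approx I$. Hence
$$\sum_{i\ne i'}\tau(P_iP_{i'})=\tau(H^2-H)\to0 .$$
Each term equals $\|P_iP_{i'}\|_2^2$, where $\|\cdot\|_2$ is the normalized Frobenius norm, so each term tends to zero.

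We now apply a standard rounding argument. Label the answers by integers and put $H_x=\sum_aaQ^x_a$. Then
$$\Big\|\chi(H_x)-\sum_a\chi(a)Q^x_a\Big\|_2\to0$$
for every polynomial $\chi$, and hence for every continuous $\chi$. In particular, all but $o(r)$ eigenvalues of $H_x$ lie within $1/4$ of a label. Grouping the eigenvalues by their nearest label gives projections $\widehat Q^x_a$ that sum to $I$ and satisfy $\|\widehat Q^x_a-Q^x_a\|_2\to0$. The values of these strategies tend to $1$, so $\mathcal M$ halts.

To define $\Sigma_{\mathcal M}$, take an unknown $E$ and two unknowns $X_P,Y_P$ for each $P$. Impose
$$X_P+Y_P=3E,\qquad X_P^{-1}+Y_P^{-1}=E^{-1}+(2E)^{-1},$$
and, for each equation (1), impose $X_{P_1}+\dots+X_{P_j}=(j+1)E$. Naming the partial sums turns these equations into a series–parallel system.

A solution of (1) in projections gives the solution $E=I$, $X_P=I+P$, $Y_P=2I-P$. Conversely, suppose the system is almost solvable. After a congruence we may assume $E=I$. Then
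$$\tfrac32X_PY_P\approx X_P(X_P^{-1}+Y_P^{-1})Y_P=X_P+Y_P\approx3I .$$
So $X_P(3I-X_P)\approx2I$. The symmetric matrices $P=X_P-I$ therefore satisfy $P^2\approx P$ and solve (1) up to $\approx$, and $\mathcal M$ halts.

Finally, for each unknown $Z$ add two unknowns that occur in no equation. Given a solution, put $R=Z^{1/2}$ and assign to the new unknowns the values $R_\pm^2$, where
$$R_\pm=\tfrac12\Big(3\lambda I-R\pm(\lambda^2I+6\lambda R-3R^2)^{1/2}\Big).$$
For large $\lambda$ the matrices $R_\pm$ are positive definite. They satisfy $R+R_++R_-=3\lambda I$ and $R^2+R_+^2+R_-^2=5\lambda^2I$, so the solution is balanced. ∎

### B. The core

Fix a series–parallel system $\Sigma$. The graphs constructed below do not depend on a solution of $\Sigma$. When a $q\times q$ solution is given, we also equip them with *nominal weights*. Write $R_i=Z_i^{1/2}$ and $\Delta=s+c$, where $s$ is a real parameter and $c$ is a large constant.

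We begin with a linear system in vector variables. Its *seeds* are $\xi,\eta,a_1,\dots,a_m$ and one variable $\beta$ for each equation of $\Sigma$. Let $\sigma$ be the number of seeds. The remaining variables are introduced one at a time by *definitions*. For $1\le i\le m$ these are
$$y_i=\eta+Z_i\xi,\qquad \Delta^{-1}a_0=-\xi,\qquad \Delta^{-1}b=a_0,\tag{2}$$
$$w_0=\Delta a_0-\sum_{j\ge1}R_ja_j,\qquad w_i=\Delta a_i-R_ia_0,\tag{3}$$
$$w_i'=\Delta^{-1}w_i,\qquad z=\eta+w_0-b.\tag{4}$$
The system also contains the *checks*
$$\eta=z+\sum_{j\ge1}R_ja_j,\qquad y_i=z+R_iw_i'+\sum_{j\ge1,\ j\ne i}R_ja_j.\tag{5}$$
Each equation $Z_k=Z_i+Z_j$ of $\Sigma$, with its seed $\beta$, contributes three new variables with definitions
$$\zeta=\eta-\beta,\qquad \zeta'=\zeta+Z_i\xi,\qquad \zeta''=\beta+Z_j\xi,\tag{6}$$
and three checks
$$y_i=\zeta'+\beta,\qquad y_j=\zeta+\zeta'',\qquad y_k=\zeta'+\zeta''.\tag{7}$$
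Each equation $Z_k^{-1}=Z_i^{-1}+Z_j^{-1}$ contributes (6) and (7) with $\xi$ and $\eta$ interchanged, each $Z_l$ replaced by $Z_l^{-1}$, and each $y_l$ replaced by $Z_l^{-1}y_l$.

The definitions give $z=\eta-\sum_{j\ge1} R_ja_j$ and $w_i'=a_i+R_i\xi$. Thus, *for a solution of $\Sigma$ and $\Delta\neq0$, all checks hold for all values of the seeds.*

The *core* is a graph with three kinds of nodes, called *ports*, *relays* and *terminals*. It is built as follows.

1. For each variable $v$, create two ports $v$ and $v^-$, and add the definition $v^-+v=0$. Using $v^-$ for negative terms, write every equation other than (3) as $\sum_pC_p\,p=0$. Here the ports $p$ are distinct, and each $C_p$ is either a constant positive definite matrix or $\Delta^{-1}I$.
2. Create a terminal for each of these equations. If $C_p$ is constant, join the terminal to $p$ by an edge of nominal weight $C_p$. If $C_p=\Delta^{-1}I$, join them by a path through a new relay. The two edges of this path have positive scalar nominal weights with sum $c$ and product $1$.
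3. To represent (3), create a *star* of relays $o_0,\dots,o_m$, with edges $o_0o_i$ of nominal weight $R_i$. For each $i\ge0$, create a port $g_i$ and two terminals. Join the first terminal to $o_i$ and $a_i^-$, join the second to $g_i$ and $w_i^-$, and join $g_i$ to $o_i$. The two edges at $g_i$ have nominal weight $W_i$, and the other three have nominal weight $I$. Choose $W_i$ so that $o_i$ has weighted degree $cI$. For large $c$, all $W_i$ are positive definite.

Each relay is adjacent to exactly one port and exactly one terminal. Once the terminals are deleted, the component of a port $v$ or $v^-$ contains no other port. Let $\kappa_0$ be the number of ports minus $\sigma$.

### C. Stages and networks

Fix $\mu\ge1$. The *stage* $\mathcal H$ starts from $\mu$ disjoint copies of the core. Let $F$ be the set of all their terminals. We make two additions, which will symmetrize the stage as seen from $F$.

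- Add a port $p_*$ adjacent to every terminal.
- For each permutation $\pi\ne\mathrm{id}$ of $F$, add a copy of the subgraph induced on the relays of the $\mu$ cores. If a relay is adjacent to a port $p$ and a terminal $e$, join its copy to $p_*$ and to $\pi(e)$.

Copied edges keep their nominal weights. The edges from $p_*$ to $F$ receive positive definite nominal weights that give all terminals the same scalar weighted degree $c'I$. The stage is connected. Let $P$ be its set of ports, let $h$ be its number of nodes, and put
$$\varphi=|F|,\qquad \kappa=\mu\kappa_0+2 .$$

Let $\mathcal G_0$ be a single edge joining a leader to a terminal. To form $\mathcal G_{j+1}$, take a copy of $\mathcal G_j$ for each $p\in P$ and a copy of $\mathcal H$ for each terminal $e$ of $\mathcal G_j$. Identify terminal $e$ of the $p$th copy of $\mathcal G_j$ with port $p$ of the $e$th copy of $\mathcal H$. The leaders of $\mathcal G_{j+1}$ are those of the copies of $\mathcal G_j$, and its terminals are those of the new copies of $\mathcal H$. By induction, $\mathcal G_j$ is connected, has $\varphi^j$ terminals, and has at most $2h^j$ nodes.

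Finally, for $t\ge1$, attach to every terminal of $\mathcal G_t$ a *tail*, that is, a path of $\ell=2h^t$ new nodes. The result is a leader–follower graph $\mathcal N(\Sigma,\mu,t)$, computable from its arguments. It has maximum degree at most $2h$, and its number of nodes satisfies
$$2h^t\le n\le4h^{2t}.\tag{8}$$

Given weights on $\mathcal G_j$ with Laplacian $L$, eliminate from $sI+L$ all nodes except the leaders and terminals. Let $T_j(s)$ be the resulting terminal-by-leader block and $Y_j(s)$ the terminal-by-terminal block.

## V. Lower Bound on the Dimension of the Controllable Subspace

The next lemma allows the inputs of the core to be confined to subspaces that may be very small compared with the block size. This is what permits iteration. In the lemma, $F$ denotes the terminals of a single core and $\bar F$ its other nodes.

**Lemma 5.** *If $\Sigma$ is not almost solvable, there is $\varepsilon>0$ with the following property. Let $K$ be a positive definite matrix with $D\times D$ blocks indexed by the nodes of the core, where $D$ is arbitrary. Suppose its off-diagonal blocks are invertible on edges and zero elsewhere. For each port $p$, let $U_p\subseteq\mathbb R^D$ be a subspace of dimension at least $r$. Let $U=\bigoplus_pU_p$, extended by zero on the relays. Then*
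$$\dim K_{F\bar F}K_{\bar F\bar F}^{-1}U\ \ge\ (\kappa_0+\varepsilon)\,r .$$

*Proof.* If not, there is a sequence of instances with all $\dim U_p=r$ in which the left side is at most $\kappa_0r+o(r)$. Since $\dim U=(\kappa_0+\sigma)r$, the space
$$\mathcal X=\{x\in(\mathbb R^D)^{\bar F}:\ K_{\bar F\bar F}\,x\in U,\ \ K_{F\bar F}\,x=0\}$$
has dimension at least $\sigma r-o(r)$. We deduce that $\Sigma$ is almost solvable.

*Step 1: the equations on $\mathcal X$.* Identify each variable $v$ with the component $x_v$. The component of $v$ in the graph induced on $\bar F$ has no other port. So $x_v$ lies in the $r$-dimensional space
$$V_v=(K_{\bar F\bar F}^{-1})_{vv}\,U_v .$$
At a relay outside the star, the equation $(K_{\bar F\bar F}x)_o=0$ makes $x_o$ an invertible matrix times the state of the adjacent port. Similarly, $v^-$ is an invertible matrix times $v$. Consequently, the terminal equations say that all definitions and checks other than (3) hold with their coefficients replaced by some invertible matrices.

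We may rescale any variable by an invertible matrix, rescaling $V_v$ with it. Write $K_{ij}$ for $K_{o_io_j}$. The equations at the star and its terminals allow us to rescale so that
$$a_i=x_{o_i},\qquad w_i=\sum_{j=0}^mK_{ij}a_j\qquad(0\le i\le m).$$
Rescaling $\xi,b,w_i',y_i$ and $z$, we also obtain $\xi=b=a_0$, $w_i'=w_i$ and
$$y_i=\eta+M_i\xi,\qquad z=\eta+\sum_{j\ge1}CK_{0j}a_j+C'\xi,$$
with $M_i$ and $C$ invertible.

The definitions express every component of $x$ linearly in terms of the seeds. Thus $\mathcal X$ embeds in $\bigoplus_{v\text{ seed}}V_v$, with codimension $o(r)$. For each seed $v$, the elements of $\mathcal X$ in which all other seeds vanish therefore form a space of dimension $r-o(r)$. This gives two rules.

(a) If a seed $v$ has an invertible coefficient $G$ in the expression for a variable $v'$, then $GV_v\approx V_{v'}$.

(b) When both sides of a check are expressed in the seeds, the two coefficients of a seed $v$ are $\approx$ on $V_v$.

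Applying (a) to $y_i$, $z$ and $w_i$ gives, for $i\ge1$,
$$M_iV_\xi\approx V_\eta,\qquad CK_{0i}V_{a_i}\approx V_\eta,\qquad K_{ii}V_{a_i}\approx K_{i0}V_\xi.\tag{9}$$

*Step 2: positivity.* The coefficient of $\xi$ in the first check of (5) gives $C'\approx0$ on $V_\xi$. The second check has the form
$$y_i=Gz+G'w_i+\sum_{j\ge1,\ j\ne i}G_ja_j .$$
The coefficient of $\eta$ gives $G\approx I$ on $V_\eta$. The coefficient of $a_i$ gives $GCK_{0i}+G'K_{ii}\approx0$ on $V_{a_i}$. By (9), it follows that $G'\approx-CK_{0i}K_{ii}^{-1}$ on $K_{ii}V_{a_i}$, and hence on $K_{i0}V_\xi$. The coefficient of $\xi$ now gives
$$M_i\approx-C\,\Gamma_i\ \text{ on }V_\xi,\qquad\text{where }\ \Gamma_i=K_{0i}K_{ii}^{-1}K_{i0}.\tag{10}$$
Since $K_{i0}=K_{0i}^\top$ is invertible, $\Gamma_i$ is positive definite. The factor $C$ does not depend on $i$.

*Step 3: addition.* Consider an equation $Z_k=Z_i+Z_j$ of $\Sigma$. Rescale $\zeta,\beta,\zeta',\zeta''$ so that
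$$\zeta=\eta-\beta,\qquad \zeta'=\zeta+M'\xi,\qquad \zeta''=\beta+M''\xi,$$
with $M'$ and $M''$ invertible. By (a), the spaces $V_\beta$, $M'V_\xi$ and $M''V_\xi$ are all $\approx V_\eta$.

Each check in (7) writes some $y_l$ as $G$ times its first summand plus $G'$ times its second. The coefficients of $\eta$ and $\beta$ give $G\approx I$ and $G'\approx G$ on $V_\eta$. The coefficients of $\xi$ in the three checks then give $M_i\approx M'$, $M_j\approx M''$ and $M_k\approx M'+M''$ on $V_\xi$. Hence
$$M_k\approx M_i+M_j\quad\text{on }V_\xi.\tag{11}$$
For an equation $Z_k^{-1}=Z_i^{-1}+Z_j^{-1}$, the same argument applies to $M_l^{-1}y_l=\xi+M_l^{-1}\eta$, with $\xi$ and $\eta$ interchanged. It gives
$$M_k^{-1}\approx M_i^{-1}+M_j^{-1}\quad\text{on }V_\eta.\tag{12}$$

*Step 4: compression.* Let $\Phi$ and $\Psi$ be $D\times r$ matrices whose columns are bases of $V_\xi$ and $V_\eta$. Put
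$$\widehat Z_i=\Phi^\top\Gamma_i\Phi,\qquad \Theta=-\Phi^\top C^{-1}.$$
The $\widehat Z_i$ are positive definite $r\times r$ matrices, and $\widehat Z_i\approx\Theta M_i\Phi$ by (10). So (11) gives $\widehat Z_k\approx\widehat Z_i+\widehat Z_j$.

By (9), there are $r\times r$ matrices $N_i$ with $M_i^{-1}\Psi\approx\Phi N_i$, and these have rank $r-o(r)$. Then
$$\Theta\Psi\approx\Theta M_i\Phi N_i\approx\widehat Z_iN_i .$$
Thus $\Theta\Psi$ has rank $r-o(r)$, and $N_i\approx\widehat Z_i^{-1}\Theta\Psi$. Relation (12) gives $N_k\approx N_i+N_j$, that is,
$$(\widehat Z_k^{-1}-\widehat Z_i^{-1}-\widehat Z_j^{-1})\,\Theta\Psi\approx0 .$$
Therefore $\widehat Z_k^{-1}\approx\widehat Z_i^{-1}+\widehat Z_j^{-1}$. So $\Sigma$ is almost solvable, a contradiction. ∎

**Theorem 6.** *If $\Sigma$ is not almost solvable, there is $\mu$ such that, for every $t\ge1$,*
$$\gamma(\mathcal N(\Sigma,\mu,t))\ \ge\ \ell\,(\kappa+1)^t .$$

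*Proof.* Choose $\mu$ with $\mu\varepsilon\ge3$, so that $\mu(\kappa_0+\varepsilon)\ge\kappa+1$. We first show that all positive definite $d\times d$ weights on $\mathcal G_j$ satisfy
$$\operatorname{rank}T_j(1)\ge d(\kappa+1)^j.\tag{13}$$
For $j=0$, the block $T_0(1)$ is the negative of a weight and has rank $d$.

For the inductive step, take the matrix $I+L$ of $\mathcal G_{j+1}$. In each copy of $\mathcal G_j$, eliminate all nodes except the leaders and terminals of that copy. Then group the $\varphi^j$ new copies of each node of $\mathcal H$ into one block of size $D=d\varphi^j$.

The principal submatrix $K$ on these blocks is positive definite. Its off-diagonal blocks are invertible on the edges of $\mathcal H$ and zero elsewhere, because the elimination changes $K$ only in the diagonal blocks of ports. The leaders of the $p$th copy of $\mathcal G_j$ are coupled to $K$ only at port $p$, through that copy's matrix $T_j(1)$. Let $U_p$ be the image of this matrix. With $\bar F$ now denoting the nonterminal nodes of $\mathcal H$,
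$$\operatorname{img}T_{j+1}(1)=K_{F\bar F}K_{\bar F\bar F}^{-1}\bigoplus_{p\in P}U_p .$$
The ports and relays of one core have no neighbors outside that core. The $\mu$ cores therefore contribute subspaces supported on disjoint sets of terminals. By Lemma 5 and the inductive hypothesis, each has dimension at least $(\kappa_0+\varepsilon)d(\kappa+1)^j$. This proves (13).

Now take any positive definite weights on $\mathcal N(\Sigma,\mu,t)$, and put $\varrho=\operatorname{rank}T_t(1)$. Let $H(s)$ consist of the block rows of $(sI+L)^{-1}B$ at the far ends of the tails.

Consider $x=(I+L)^{-1}Bu$. The map from $u$ to the leader states $x_S$ is bijective, since $I+L$ is positive definite. The terminal states equal an invertible matrix times $T_t(1)x_S$, so they range over a space of dimension $\varrho$. The equations along each tail determine the state of its terminal linearly from the state of its far end. Hence $\operatorname{rank}H(1)\ge\varrho$, and some $\varrho\times\varrho$ minor of $H(s)$ is a nonzero rational function.

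The far ends are at distance greater than $\ell$ from every leader. Expanding the resolvent gives $H(s)=O(s^{-\ell})$ as $s\to\infty$, so this minor is $O(s^{-\ell\varrho})$.

On the other hand, let $L_0$ be the restriction of $L$ to $\langle L|B\rangle$. For suitable constant matrices $B_0$ and $C_0$, the minor equals
$$\det\big(C_0(sI+L_0)^{-1}B_0\big)=\pm\det\begin{bmatrix}sI+L_0&B_0\\C_0&0\end{bmatrix}\Big/\det(sI+L_0).$$
The numerator is a nonzero polynomial, and the denominator has degree $\dim\langle L|B\rangle$. Thus $\dim\langle L|B\rangle\ge\ell\varrho$, and (13) completes the proof. ∎

## VI. Upper Bound on the Dimension of the Controllable Subspace

Suppose now that $\Sigma$ has a balanced $q\times q$ solution. Give $\mathcal H$ its nominal weights and put $K=sI+L$. Let $\Lambda(s)$ be the matrix on $P\cup F$ obtained by eliminating all relays, including the copied ones.

**Lemma 7.** *For all but finitely many real $s$, the subspace*
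$$O(s)=\operatorname{img}\Lambda_{FP}(s)+\mathbf 1_F\otimes\mathbb R^q$$
*has dimension at most $\kappa q$ and is invariant under $\Lambda_{FF}(s)$.*

*Proof.* Consider one core, and a vector $x$ that vanishes on its terminals. By construction, requiring $Kx$ to vanish on its relays and terminals is the same as requiring the definitions and checks of §IV-B. Indeed, a path through a relay contributes the coefficient $\Delta^{-1}$. At the star, the terminals impose $x_{o_i}=a_i$ and $W_ix_{g_i}=w_i$, and the relays then impose (3).

All checks follow from the definitions, so the solutions form a space of dimension $\sigma q$. The columns of $\Lambda_{FP}$ belonging to this core therefore have rank $\kappa_0q$. The port $p_*$ and the space $\mathbf 1_F\otimes\mathbb R^q$ each add at most $q$. Hence $\dim O(s)\le\kappa q$.

Let $N$ be the set of relays of the $\mu$ cores, and put $\Xi=K_{FN}K_{NN}^{-1}K_{NF}$. The copied relays give
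$$\Lambda_{FF}=(s+c')I-\sum_\Pi\Pi\,\Xi\,\Pi^\top,$$
where $\Pi$ ranges over all block permutation matrices on $F$. Every diagonal block of the sum is $(\varphi-1)!$ times the sum of the diagonal blocks of $\Xi$. Every off-diagonal block is $(\varphi-2)!$ times the sum of the off-diagonal blocks of $\Xi$. We show that both are scalar matrices.

A relay outside the stars contributes one scalar diagonal block to $\Xi$. A star contributes the inverse $X$ of its principal submatrix of $K$, placed on $m+1$ distinct terminals. Write $\sum_iR_i^2=\rho I$ and $\omega=\Delta^2-\rho$. For $i,j\ge1$, block inversion gives
$$X_{00}=\frac\Delta\omega I,\qquad X_{0i}=X_{i0}=\frac{R_i}{\omega},\qquad X_{ij}=\frac{\delta_{ij}}{\Delta}I+\frac{R_iR_j}{\Delta\omega}.$$
Since $\sum_iR_i^2$ and $\sum_iR_i$ are scalar, so are the sum of the diagonal blocks of $X$ and the sum of all its blocks.

Consequently, $\Lambda_{FF}$ is a linear combination of $I$ and $\mathbf 1_F\mathbf 1_F^\top\otimes I_q$. It therefore preserves every subspace that contains $\mathbf 1_F\otimes\mathbb R^q$. ∎

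**Theorem 8.** *If $\Sigma$ has a balanced solution, then for all $\mu,t\ge1$,*
$$\gamma(\mathcal N(\Sigma,\mu,t))\ \le\ \ell\,(\kappa^t+2).$$

*Proof.* We define weights of size $q^j$ on $\mathcal G_j$. The edge of $\mathcal G_0$ has weight $1$. In $\mathcal G_{j+1}$, each weight $A$ of $\mathcal G_j$ becomes $I_q\otimes A$, and each nominal weight $A$ of $\mathcal H$ becomes $A\otimes I_{q^j}$. After the coordinates are reordered, elimination gives
$$T_{j+1}=-(\Lambda_{FP}\otimes I)\,\Omega^{-1}(I\otimes T_j),$$
$$Y_{j+1}=\Lambda_{FF}\otimes I-(\Lambda_{FP}\otimes I)\,\Omega^{-1}(\Lambda_{PF}\otimes I),$$
where $\Omega=(\Lambda_{PP}-sI)\otimes I+I\otimes Y_j$. The term $-sI$ avoids counting $s$ twice at the identified nodes.

All these matrices are rational in $s$. Outside a finite exceptional set, the formulas hold, Lemma 7 applies, and $O(s)$ has constant dimension and varies continuously.

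We claim that $U_j(s)=O(s)^{\otimes j}$ contains $\operatorname{img}T_j(s)$ and is invariant under $Y_j(s)$. This is clear for $U_0=\mathbb R$. If it holds for $j$, then $\Omega$, and hence $\Omega^{-1}$, preserves $(\mathbb R^q)^P\otimes U_j$. The two formulas and Lemma 7 then give the claim for $j+1$.

Put $d=q^t$. The space $U_t(s)^\perp$ has dimension at least $d(\varphi^t-\kappa^t)$. It is annihilated by $T_t(s)^\top$, and it is invariant under the symmetric matrix $Y_t(s)$.

Give every tail edge the weight $\theta I_d$, where $\theta>0$ is so small that $[-4\theta,0)$ contains no exceptional value. Attaching and eliminating the tails adds $y(s)I$ to $Y_t(s)$, where
$$y(s)=\theta-\theta^2\big[(sI+\theta J)^{-1}\big]_{11}.$$
Here $J$ is the $\ell\times\ell$ tridiagonal matrix with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. Its eigenvalues are simple and lie in $(0,4)$, and its eigenvectors have nonzero first entries. So $y$ has $\ell$ poles in $(-4\theta,0)$, and it runs from $-\infty$ to $+\infty$ on each of the $\ell-1$ intervals between consecutive poles.

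The ordered eigenvalues $\lambda_i(s)$ of $Y_t(s)$ on $U_t(s)^\perp$ are continuous on the closures of these intervals. Hence every function $\lambda_i+y$ has a zero in every interval. At such a zero there is a nonzero $v\in U_t(s)^\perp$ with
$$(Y_t(s)+y(s)I)\,v=0,\qquad T_t(s)^\top v=0 .$$
The vector equal to $v$ on the terminals and to zero on the leaders thus extends to an eigenvector of the full Laplacian, with eigenvalue $-s$.

If several indices $i$ share a zero, we obtain that many independent vectors $v$. Different zeros give different eigenvalues. Altogether, there are at least $(\ell-1)d(\varphi^t-\kappa^t)$ independent eigenvectors that vanish on the leaders. Since $n\le\ell+\ell\varphi^t$ and $\varphi^t\le\ell$,
$$\frac{\dim\langle L|B\rangle}{d}\ \le\ \ell+\ell\varphi^t-(\ell-1)(\varphi^t-\kappa^t)\ \le\ \ell(\kappa^t+2).\qquad ∎$$

## VII. On Computable Lower Bounds

We now combine the two estimates.

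**Theorem 9.** *Let $f$ be a computable graph-theoretic lower bound. There are $\delta>0$ and an infinite family of leader–follower graphs of bounded maximum degree such that every member $(\mathcal G,S)$, with $n$ nodes, satisfies*
$$\dim\langle L|B\rangle\ \ge\ d\,n^{\delta}f(\mathcal G,S)$$
*for every $d\ge1$ and all positive definite $d\times d$ weights. The exponent and the degree bound depend on $f$.*

*Proof.* Call a Turing machine $\mathcal M$ *detected* if there are $\mu,t\ge1$ with
$$f(\mathcal N(\Sigma_{\mathcal M},\mu,t))>\ell(\kappa^t+2).$$
Both sides are computable from $(\mathcal M,\mu,t)$, so the detected machines form a recursively enumerable set. By Lemma 4 and Theorem 8, no halting machine is detected. The set of nonhalting machines is not recursively enumerable, so some nonhalting machine $\mathcal M$ is not detected.

By Lemma 4, the system $\Sigma_{\mathcal M}$ is not almost solvable. Choose $\mu$ as in Theorem 6, and put $\mathcal N_t=\mathcal N(\Sigma_{\mathcal M},\mu,t)$. For every $t\ge1$,
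$$f(\mathcal N_t)\le\ell(\kappa^t+2)\le2\ell\kappa^t,\qquad \gamma(\mathcal N_t)\ge\ell(\kappa+1)^t .$$
Hence $\gamma(\mathcal N_t)\ge\frac12(1+1/\kappa)^tf(\mathcal N_t)$. By (8), the factor on the right is at least $n^\delta$ for all large $t$, where
$$\delta=\frac{\log(1+1/\kappa)}{3\log h}.$$
All the graphs $\mathcal N_t$ have maximum degree at most $2h$. ∎

In the next two statements, $\psi(n)\ge1$ is any computable rational-valued function with $\psi(n)=n^{o(1)}$.

**Corollary 10** (No approximation). *No algorithm outputs, for every leader–follower graph, a rational number between $\gamma/\psi(n)$ and $\psi(n)\gamma$. In particular, $\gamma$ is not computable.*

*Proof.* Dividing the output by $\psi(n)$ would give a computable lower bound $f>0$ with $\gamma\le\psi(n)^2f$. This contradicts Theorem 9. ∎

**Corollary 11** (Small weights do not reveal the worst case). *For every computable function $d_0(n)\ge1$, there are infinitely many leader–follower graphs with*
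$$\gamma_d/d>\psi(n)\,\gamma\qquad\text{for all }d\le d_0(n).$$
*In particular, $\gamma_1/\gamma$ is unbounded.*

*Proof.* Suppose there are only finitely many. Define $f=0$ on them, and $f=\min_{d\le d_0(n)}\gamma_d/(d\,\psi(n))$ on all other graphs. Then $f$ is a computable lower bound, and $1\le\gamma\le\psi(n)f$ for all large $n$. This contradicts Theorem 9. ∎

Two extensions of Theorem 9 follow from the same proof. First, it is enough that $f$ be approximable from below by an algorithm. The theorem therefore applies to the supremum of the lower bounds on $\gamma$ that are provable in any fixed sound, effectively axiomatized theory.

Second, §V uses only that $I+L$ is positive definite, with off-diagonal blocks that are invertible on edges and zero elsewhere. This remains true if each weight is positive or negative definite and the diagonal blocks are $\sum_j|A_{ij}|$, where $|A|=(A^2)^{1/2}$. So Theorem 9 also holds for signed networks with definite weights, which are among those proposed for further study in [7].

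## VIII. Example

Corollary 11 is proved indirectly. The following small network shows explicitly that a scalar guarantee cannot simply be multiplied by $d$.

**Example 12.** Consider a cycle of ten agents in which leaders $v_0,\dots,v_4$ alternate with followers. Follower $j$ is adjacent to $v_j$ and $v_{j+1}$, with indices taken modulo $5$.

For positive scalar weights, the determinant of the follower-by-leader block of $L$ is, up to sign, a sum of two positive products. The network is therefore always controllable, and $\gamma_1=10$.

For $d=2$ we use Ballantine's observation [16] that $-I$ is a product of five positive definite matrices. Let $R$ be the rotation through $2\pi/5$, and let $M=\operatorname{diag}(\lambda,1/\lambda)$ with $\lambda+1/\lambda=3+\sqrt5$. Then $MR$ has determinant $1$ and trace $2\cos(\pi/5)$, so $(MR)^5=-I$. The positive definite matrices $M_j=R^jMR^{-j}$ thus satisfy $M_0M_1\cdots M_4=-I$.

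Give the edges from follower $j$ to $v_j$ and $v_{j+1}$ the weights $(I+M_j)^{-1}$ and $(I+M_j)^{-1}M_j$. The follower-by-follower block of $L$ is then the identity. So $\langle L|B\rangle$ is the direct sum of the leader coordinates and the image of the follower-by-leader block. The kernel of that block is given by the equations $x_j=-M_jx_{j+1}$ and has dimension $2$. Hence $\dim\langle L|B\rangle=10+8=18$, and
$$\gamma\le9<10=\gamma_1 .$$

## IX. Conclusion

For undirected networks with positive definite matrix weights and arbitrary leader sets, the best graph-theoretic lower bound that is uniform in the weight dimension cannot be computed. Every computable bound loses a polynomial factor on infinitely many networks. An exact effective characterization must therefore restrict the graphs, the leader sets or the weights.

Our construction leaves two questions open: whether the exponent in Theorem 9 can be chosen independently of $f$, and whether $\gamma$ remains uncomputable for a fixed number of leaders.
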